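# Exact Pointbased Criteria for Strong Lipschitz Stability and Other Local Properties of Nonlinear Programs with Analytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary solution map X of a parametric nonlinear program or variational condition with real-analytic data, under no constraint qualification. It is known that no fixed number of derivatives decides whether X is strongly Lipschitz stable. We show that exact criteria in terms of derivatives exist nevertheless, for this and every other local property given by a first-order formula. A criterion is a finite Boolean combination of polynomial inequalities in the Taylor coefficients. Every nonempty class of analytic problems admits a criterion that is exact outside a proper algebraic subclass. This yields a higher-order test, of countable transfinite length, which decides every analytic problem. One criterion suffices for a whole class if the holomorphic extensions of the data are uniformly definable in an o-minimal structure. For data built by at most s arithmetic operations and elementary functions, such a criterion can be computed from s and the property. Hence stability is decidable for these data when their Taylor coefficients are given algebraic numbers. Analyticity cannot be replaced by infinite differentiability, and no complexity bound is obtained.

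**Key words.** Stationary solutions, strong Lipschitz stability, Aubin property, pointbased conditions, analytic data, decidability.

**AMS classification.** 90C31, 49J53, 32B20, 03C64.

## 1 Introduction

Our model is the parametric nonlinear program

$$\mathrm P(z):\quad \min_x\{f(x,z)\mid g(x,z)\le 0\},\qquad x\in\mathbb R^n,\ z\in\mathbb R^d. \tag{1}$$

Canonical perturbations are the special case $z=(a,b)$ with the data $f(x)-\langle a,x\rangle$ and $g(x)-b$. Let $X(z)$ be the set of all $x$ that satisfy the Karush-Kuhn-Tucker conditions of $\mathrm P(z)$ with some multiplier. The reference point is the origin, and $B$ is the closed unit ball of the maximum norm. The map $X$ is *strongly Lipschitz stable* at the origin if $0\in X(0)$ and there are positive $\varepsilon,\delta,L$ with

$$X(z)\cap\varepsilon B=\{x(z)\},\qquad \|x(z')-x(z)\|\le L\|z'-z\|\qquad\forall z,z'\in\delta B. \tag{2}$$

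We collect the data in $F=(f,g)$ and write $\xi=(x,z)\in\mathbb R^\nu$.

**General Assumption.** *$F$ is real-analytic near the origin.*

No constraint qualification is required. Our purpose is to find out whether (2), and local properties in general, can be characterized exactly by derivatives of $F$ at the reference point.

Under the Linear Independence Constraint Qualification (LICQ), two derivatives suffice for canonical perturbations, by the work of Robinson [23] and Kojima [15]. Without LICQ, constant rank assumptions lead to sufficient conditions [16, 22], but they concern a whole neighborhood.

Klatte and Kummer [14] analyzed (2) under the Mangasarian-Fromovitz condition (MFCQ) and arrived at a condition on sequences. Their Examples 3.11 and 3.12 show why. Two convex polynomial programs may share arbitrarily many derivatives at the origin, although only one of them is stable. Similarly, tilt stability has no pointbased second-order characterization under MFCQ alone [12], and the recent characterization of full stability in [2] involves neighboring points.

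For polynomial data of fixed degree, Tarski's theorem provides a criterion. It says nothing about transcendental data, nor does it give one test for all degrees.

We prove the following for (2) and for every local property in the sense of Definition 2.1.

1. *Every* nonempty class of analytic problems has a criterion of finite order that is exact outside a proper algebraic subclass (Theorem 4.1). Iteration gives a test that decides every analytic problem, with no exceptional set (Corollary 4.3).
2. A single criterion is exact on each class whose holomorphic extensions are uniformly definable in an o-minimal structure (Theorem 5.2). In particular, the points at which a given analytic problem is stable form a semianalytic set (Corollary 5.3).
3. For data composed of $s$ arithmetic operations and elementary functions, with arbitrary real constants, an exact criterion can be computed from $s$ and the property (Theorem 5.4).

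The criteria come from a compactness argument and a search through proofs. They are not explicit formulas.

The question of algebraic tests for local properties goes back to Arnold [1], whose notion permits an undecided set of infinite codimension. For local minimality, see also Pham [21].

Our tools come from real analytic geometry. The elimination step is that of Denef and van den Dries [6]. We use it for Weierstrass systems [5] over a pair of real closed fields as in [9]. Quantifier elimination for a fixed system of series is known in great generality [4]. Uniformity over Noetherian families of series is studied in [10]. Gabrielov [11] described the closure of a semianalytic set by derivatives of its defining functions, which is a model for Corollary 5.3. What we add is uniformity in the data for arbitrary local formulas: it depends only on bounds for finitely many orders of vanishing (Theorem 2.5).

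Concerning decidability, the full theory of the real exponential field is known to be decidable under Schanuel's conjecture [17], and generic families of functions are treated in [19]. Van der Hoeven's effective Weierstrass division [13] points to another route for a single problem. Our local result needs no conjecture and no genericity.

Section 2 states the basic reduction and Section 3 proves it. Section 4 treats arbitrary analytic data, and Section 5 treats the classes on which one criterion suffices.

**Equations and variational conditions.** We never use the form of (1). Equality constraints may be added, $D_xf$ may be replaced by an analytic map $h$, and the orthant may be replaced by a cone given by polynomial inequalities, such as the semidefinite cone.

## 2 Local Properties and Derived Series

Fix $\nu$ and $p$. Let $\mathcal A$ be the set of real-analytic germs $F=(F_1,\dots,F_p)$ at $0\in\mathbb R^\nu$. A *class* is any subset of $\mathcal A$.

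**Definition 2.1** (*local property*). Consider a formula $\Psi(\varepsilon)$ built by the logical connectives and quantifiers over $\mathbb R$ from polynomial inequalities with integer coefficients and from expressions

$$\text{“}\ \|\xi\|\le\varepsilon\ \text{ and }\ \eta=D^\alpha F_j(\xi)\ \text{”}.$$

Here $\varepsilon$ is the only free variable and is never quantified. The germ $F$ has the associated *local property* if $\Psi(\varepsilon)$ holds for all sufficiently small $\varepsilon>0$. $\diamond$

Strong Lipschitz stability is a local property. Indeed, (2) persists when $\varepsilon$ decreases, provided that $\delta\le\varepsilon$ is chosen small enough. The Aubin property, calmness, tilt stability, full stability, local optimality and error bounds with a given rational exponent are local properties too. Real constants can be admitted as additional constant components of $F$.

Let $t=(t_{j\alpha})$ be indeterminates standing for the Taylor coefficients $D^\alpha F_j(0)/\alpha!$. For $P\in\mathbb Q[t]$, we write $P(F)$ for its value at the coefficients of $F$.

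**Definition 2.2** (*criterion*). A *criterion* is a finite Boolean combination $S$ of inequalities $P>0$ with $P\in\mathbb Q[t]$. Its *order* is the largest $|\alpha|$ that occurs. It is *exact on* a class $\mathcal C$, for a given property, if each $F\in\mathcal C$ has the property iff it satisfies $S$. $\diamond$

We now introduce countably many auxiliary power series. Each has finitely many variables $u=(u_1,\dots,u_l)$. Its coefficients lie in $\mathbb Q[t,c]$ for a finite list $c=(c_1,\dots,c_m)$ of parameters.

**Definition 2.3** (*derived series*). The derived series are generated by the following rules.

- **(R1)** Polynomials in $u$ over $\mathbb Q[t,c]$ are derived. So are the series $\sum_\alpha t_{j\alpha}u^\alpha$ and their partial derivatives of all orders.
- **(R2)** Sums and products of derived series are derived, and parameters may be renamed.
- **(R3)** If $\Lambda,\Gamma_1,\dots,\Gamma_l$ are derived, so is $\Lambda(\Gamma_1-\Gamma_1(0),\dots,\Gamma_l-\Gamma_l(0))$.
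- **(R4)** Let $\Lambda,\Gamma$ be derived in the variables $(u,w)$, with $w$ a single variable, and let $e\ge0$. Form $\Gamma^{[e]}$ from $\Gamma$ by replacing the coefficients of the monomials $1,w,\dots,w^{e-1}$ by $0$ and that of $w^e$ by $1$. Then the series $Q$ and $R_i$ in the Weierstrass division
$$\Lambda=Q\,\Gamma^{[e]}+\sum_{i<e}R_i(u)\,w^i \tag{3}$$
are derived. $\diamond$

Because of the coefficient $1$, the formal division (3) exists and is unique over any commutative ring. We identify a derived series with its finite construction, from which each coefficient can be computed.

Inserting $F\in\mathcal A$ and $c\in\mathbb R^m$ gives a real series $\Lambda_{F,c}$. It converges near $0$, by induction over the rules and the analytic Weierstrass division theorem.

**Definition 2.4** (*vanishing bound*). A germ $F$ *satisfies the bound* $(\Lambda,N)$ if, for every $c\in\mathbb R^m$, the series $\Lambda_{F,c}$ is either zero or has a nonzero coefficient of degree at most $N$. $\diamond$

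The coefficients of $\Lambda_{F,c}$ are polynomials in $c$. By Hilbert's basis theorem, each $F$ therefore satisfies some bound for each $\Lambda$.

**Theorem 2.5** *Let a local property be given, and assign an integer $N_\Lambda\ge 0$ to every derived series $\Lambda$. Then there are finitely many derived series $\Lambda_1,\dots,\Lambda_q$ and a criterion $S$ that is exact on*

$$\{F\in\mathcal A\mid F\text{ satisfies the bounds }(\Lambda_i,N_{\Lambda_i}),\ i=1,\dots,q\}.$$

*These series and $S$ can be computed from the formula $\Psi$ and the function $\Lambda\mapsto N_\Lambda$.* $\diamond$

So finitely many derivatives can be misleading in only one way: an auxiliary series may vanish to high order without being zero. In the examples of [14], a derivative of a constraint function is such a series.

## 3 Deriving the Criterion

We use Tarski's quantifier elimination for real closed fields and standard facts of model theory, for which see [18]. These are the compactness and completeness theorems, countable elementary submodels, $\aleph_1$-saturated elementary extensions, and the back-and-forth test for elementary equivalence.

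### 3.1 A first-order description of the problem

Extend the language of ordered fields by a predicate for a subfield $k$, by constants $t_{j\alpha}$, and by a function symbol $\Lambda(c;u)$ for each derived series. Let $T$ consist of the following axioms for a field $K$.

- **(A1)** $K$ and $k$ are real closed, and all $t_{j\alpha}$ belong to $k$. The sets
$$O=\{x\mid |x|\le\gamma\text{ for some }\gamma\in k\},\qquad \mathfrak m=\{x\mid |x|<\gamma\text{ for all positive }\gamma\in k\}$$
satisfy $\mathfrak m\ne\{0\}$ and $O=k+\mathfrak m$.
- **(A2)** For $\gamma\in k^m$ and $\bar u\in\mathfrak m^l$, the value $\Lambda(\gamma;\bar u)$ differs by an element of $\mathfrak m$ from the constant term of $\Lambda$ at $(t,\gamma)$. For all other arguments the value is $0$.
- **(A3)** For $\gamma\in k^m$ and $\bar u\in\mathfrak m^l$, the symbols obey the rules that introduced them. That is, polynomials are evaluated as usual, (R2) and (R3) describe the corresponding operations on functions, and (3) holds.

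Here and below, $\mathfrak m^l$ is a Cartesian power. We also need the axioms

- **V$(\Lambda,N)$** For all $\gamma\in k^m$: if the coefficients of $\Lambda$ of degree at most $N$ vanish at $(t,\gamma)$, then $\Lambda(\gamma;\bar u)=0$ for all $\bar u\in\mathfrak m^l$.

Let $T^*$ be $T$ together with all V$(\Lambda,N_\Lambda)$.

Each $F\in\mathcal A$ yields a model $M_F$ of $T$. Take a nonprincipal ultrapower $K$ of $\mathbb R$ over $\mathbb N$, put $k=\mathbb R$, and evaluate the convergent series $\Lambda_{F,c}$ at infinitesimal arguments. If $F$ satisfies the bound $(\Lambda,N)$, then $M_F$ satisfies V$(\Lambda,N)$.

Let $\Phi$ be the sentence “$\Psi(\varepsilon)$ holds for all positive $\varepsilon\in\mathfrak m$”, with $D^\alpha F_j$ read as the symbol from (R1). By Łoś's theorem,

$$F\text{ has the local property}\iff M_F\text{ satisfies }\Phi. \tag{4}$$

Indeed, validity of $\Psi$ for all small real $\varepsilon$ passes to infinitesimals. Conversely, a null sequence of counterexamples defines an infinitesimal counterexample.

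### 3.2 Separating variables and coefficients

Fix a model of $T^*$. Throughout, $\kappa$ and $\kappa_1$ denote real closed subfields of $k$ that contain all $t_{j\alpha}$. Let $W_u(\kappa)\subset\kappa[[u]]$ be the set of all series obtained from derived series in the variables $u$ by inserting $t$ and parameter values from $\kappa$.

**Lemma 3.1**

*(i) Each $\varphi\in W_u(\kappa)$ defines a function on $\mathfrak m^l$ that depends only on the series $\varphi$, and $\varphi(\bar u)-\varphi(0)\in\mathfrak m$. This assignment respects sums, products and substitutions.*

*(ii) Weierstrass division and preparation hold within the rings $W(\kappa)$.*

*(iii) $W_u(\kappa)$ is a Noetherian local ring with maximal ideal $\mathfrak n=(u)$, and $\mathfrak n^i$ consists of its series of order at least $i$.*

*(iv) If $\varphi=\sum_\beta\varphi_\beta(u)w^\beta\in W_{u,w}(\kappa)$, where $w$ is a tuple, then $\varphi_\beta\in W_u(\kappa)$. If $\varphi(0,w)=0$, then $\varphi$ lies in the ideal generated by $u$.* $\diamond$

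**Proof.** (i) Given two representations of $\varphi$, rename the parameters so that they are disjoint, and subtract. All coefficients of the difference vanish, so its function is zero by axiom V. The rest is (A2) and (A3).

(ii) Let $\varphi(0,w)$ have order $e$ in the single variable $w$. After multiplication by a constant from $\kappa$, the coefficient of $w^e$ is $1$, so (R4) performs division by $\varphi$. The case $e=0$ shows that series with nonzero constant term are units. Dividing $w^e$ by $\varphi$ gives a unit as quotient, and hence preparation.

(iii), (iv) Repeated division by the variables gives (iv) and the description of $\mathfrak n^i$. For the Noetherian property, use induction on $l$, starting from the field $\kappa$. Take a nonzero element $\varphi$ of a given ideal. After a rational linear change of variables, $\varphi(0,\dots,0,u_l)\ne0$. By division, $W_u(\kappa)/(\varphi)$ is then a finite module over the ring in $l-1$ variables. So the ideal is finitely generated. $\square$

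In particular, Krull's intersection theorem applies: every ideal $J$ of these rings equals $\bigcap_i(J+\mathfrak n^i)$.

The next lemma separates $u$ from $w$ and, at the same time, $\kappa$ from a larger field. For $\kappa=\kappa_1$ it is a variant of the finiteness lemma in [6].

**Lemma 3.2** *Let $\kappa\subset\kappa_1$ and $\varphi\in W_{u,w}(\kappa_1)$. Then*

$$\varphi=\sum_{i=1}^s\psi_i(u)\,H_i(u,w),\qquad \psi_i\in W_u(\kappa),\quad H_i\in W_{u,w}(\kappa_1), \tag{5}$$

*where the series $H_1(0,w),\dots,H_s(0,w)$ are linearly independent over $\kappa$.* $\diamond$

**Proof.** Write $\varphi=\Lambda(\gamma;u,w)$ with $\gamma\in\kappa_1^m$, and expand $\Lambda=\sum_\beta\Lambda_\beta(c;u)w^\beta$. Let $V\subset\kappa^m$ be the common zero set of all polynomials over $\kappa$ that vanish at $\gamma$. Then

$$P\in\kappa[c]\text{ vanishes at }\gamma\iff P\text{ vanishes on }V. \tag{6}$$

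Indeed, if $P(\gamma)\ne0$, then finitely many equations for $V$ together with $P\ne0$ are solvable in $\kappa_1$. By Tarski's theorem they are solvable in $\kappa$.

Let $I$ be the ideal of $W_u(\kappa)$ generated by all $\Lambda_\beta(\gamma';u)$ with $\gamma'\in V$. We claim that, for every ideal $J$ of $W_u(\kappa)$,

$$\varphi\in J\,W_{u,w}(\kappa_1)\iff I\subset J. \tag{7}$$

Let $J_i$ be the finite-dimensional $\kappa$-space of the truncations below degree $i$ of elements of $J$. By Krull's theorem, the left side of (7) holds iff, for all $\beta$ and $i$, the truncation of $\Lambda_\beta(\gamma;u)$ lies in the $\kappa_1$-span of $J_i$.

This membership is a system of linear equations over $\kappa$ for the coefficients of $\Lambda_\beta$. Hence it is a system of polynomial equations over $\kappa$ for $\gamma$. By (6), it holds at $\gamma$ iff it holds at all $\gamma'\in V$. By Krull's theorem again, its validity on $V$ for all $\beta,i$ means $I\subset J$. This proves (7).

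Choose generators $\psi_1,\dots,\psi_s$ of $I$ with $s$ minimal. Then (7) gives a representation (5).

Suppose that the $H_i(0,w)$ are dependent over $\kappa$. After renumbering, some $H=H_s+\sum_{i<s}\lambda_iH_i$ with $\lambda_i\in\kappa$ satisfies $H(0,w)=0$. So $H$ lies in the ideal generated by $u$, and

$$\varphi=\sum_{i<s}(\psi_i-\lambda_i\psi_s)H_i+\psi_sH.$$

Let $I'\subset I$ be generated by the $s-1$ series $\psi_i-\lambda_i\psi_s$. By (7), $I\subset I'+\mathfrak nI$. Nakayama's lemma gives $I=I'$, contrary to the choice of $s$. $\square$

### 3.3 Comparing two models

Let $M$ and $M'$ be models of $T^*$. Primes refer to $M'$.

Call a countable subfield $E\subset K$ *closed* if

- $\kappa=E\cap k$ is real closed and contains all $t_{j\alpha}$,
- $E\cap O=\kappa+(E\cap\mathfrak m)$, and
- $\varphi(\bar u)\in E$ for all $\varphi\in W(\kappa)$ and all tuples $\bar u$ from $E\cap\mathfrak m$.

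An ordered field isomorphism $\sigma:E\to E'$ of closed subfields maps $E\cap\mathfrak m$ onto $E'\cap\mathfrak m'$ whenever it maps $\kappa$ onto $\kappa'$. We call $\sigma$ a *partial isomorphism* if it maps $\kappa$ onto $\kappa'$ and $t$ to $t'$, and if

$$\sigma(\varphi(\bar u))=\varphi^\sigma(\sigma\bar u)$$

for all $\varphi,\bar u$ as above. The superscript means that $\sigma$ is applied to the coefficients. Partial isomorphisms preserve all atomic formulas.

**Lemma 3.3** *Let $\sigma:E\to E'$ be a partial isomorphism, let $\kappa\subset\kappa_1\subset k$, and let $\tau:\kappa_1\to k'$ be an ordered field embedding that extends $\sigma|_\kappa$. Let finitely many $\varphi_j\in W_{u,w}(\kappa_1)$, a tuple $\bar u$ from $E\cap\mathfrak m$, and $\bar w\in\mathfrak m^q$ be given. Then there is $\bar w'\in(\mathfrak m')^q$ with*

$$\operatorname{sign}\varphi_j(\bar u,\bar w)=\operatorname{sign}\varphi_j^\tau(\sigma\bar u,\bar w')\qquad\forall j.\qquad\diamond$$

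**Proof.** Every identity between series is preserved by $\tau$. By Lemma 3.1(i), it then holds for the functions in both models.

*Reduction to $\varphi_j(0,w)\ne0$.* Write $\varphi=\varphi_j$ in the form (5). If all $\psi_i(\bar u)$ vanish, then $\varphi(\bar u,\cdot)$ and $\varphi^\tau(\sigma\bar u,\cdot)$ are both zero, and $\varphi$ can be dropped.

Otherwise, renumber so that $|\psi_1(\bar u)|$ is largest. Since $E$ is closed,

$$\psi_i(\bar u)/\psi_1(\bar u)=\lambda_i+\bar v_i,\qquad \lambda_i\in\kappa,\quad \bar v_i\in E\cap\mathfrak m,\quad\lambda_1=1.$$

Put $\tilde\varphi(u,v,w)=\sum_i(\lambda_i+v_i)H_i(u,w)$. Then

$$\varphi(\bar u,\cdot)=\psi_1(\bar u)\,\tilde\varphi(\bar u,\bar v,\cdot),$$

and the corresponding equation holds in $M'$, with a first factor of the same sign. By linear independence,

$$\tilde\varphi(0,0,w)=\sum_i\lambda_iH_i(0,w)\ne0.$$

So we may replace $\varphi$ by $\tilde\varphi$ and append $\bar v$ to $\bar u$. The number $q$ is unchanged.

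*Induction on $q$.* If $q=0$, the sign of $\varphi_j(\bar u)$ is that of $\varphi_j(0)\ne0$, which $\tau$ preserves.

Let $q\ge1$. After an invertible rational linear change of $w$, no $\varphi_j$ vanishes identically on the $w_q$-axis. Preparation gives $\varphi_j=U_jP_j$. Here $U_j$ is a unit, whose values have the sign of $U_j(0)$. The factor $P_j$ is a monic polynomial in $w_q$ whose other coefficients are series in $(u,w_1,\dots,w_{q-1})$ without constant term.

Consider the statement that some value of $w_q$ gives all $P_j$ the signs they have at $(\bar u,\bar w)$. By Tarski's theorem it is equivalent, in all real closed fields, to sign conditions on finitely many integer polynomials in the coefficients of the $P_j$. These polynomials are again elements of $W(\kappa_1)$, now in the variables $(u,w_1,\dots,w_{q-1})$.

Apply the induction hypothesis to them. We obtain $\bar w'_1,\dots,\bar w'_{q-1}\in\mathfrak m'$ and then some $y\in K'$ at which all $P_j^\tau$ have the required signs.

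The roots of these monic polynomials lie in $\mathfrak m'$, because their lower coefficients do. If $y\in\mathfrak m'$, take $\bar w_q'=y$. Otherwise take an element of $\mathfrak m'$ that has the sign of $y$ and exceeds all roots in absolute value. It gives the same signs as $y$. $\square$

**Corollary 3.4** *If every $P\in\mathbb Q[t]$ has the same sign in $M$ and $M'$, then $M$ and $M'$ satisfy the same sentences.* $\diamond$

**Proof.** We may assume that both models are $\aleph_1$-saturated. The real closures of $\mathbb Q(t)$ in $k$ and of $\mathbb Q(t')$ in $k'$ are closed subfields, and $t\mapsto t'$ extends to a partial isomorphism between them. By symmetry and the back-and-forth test, it suffices to extend a partial isomorphism $\sigma:E\to E'$ to any given element of $K$.

Choose a countable elementary submodel containing $E$ and this element. Its field $E_1$ is closed. Put $\kappa_1=E_1\cap k$. By saturation and Tarski's theorem, $\sigma|_\kappa$ extends to an ordered field embedding $\tau:\kappa_1\to k'$.

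By Lemma 3.3 and saturation, there is a map $\bar w\mapsto\bar w'$ from $E_1\cap\mathfrak m$ to $\mathfrak m'$ such that

$$\operatorname{sign}\varphi(\bar u,\bar w)=\operatorname{sign}\varphi^\tau(\sigma\bar u,\bar w') \tag{8}$$

for all $\varphi\in W(\kappa_1)$ and all finite tuples $\bar u$ from $E\cap\mathfrak m$ and $\bar w$ from $E_1\cap\mathfrak m$. Indeed, these are countably many conditions, and every finite set of them can be met.

Define $\sigma_1(\gamma+\bar w)=\tau\gamma+\bar w'$ on $E_1\cap O=\kappa_1+(E_1\cap\mathfrak m)$. Apply (8) to polynomials. It shows that $\sigma_1$ is an order-preserving ring embedding which agrees with $\sigma$ on $E\cap O$. Apply (8) to series of the form $\varphi(w)-\varphi(0)-w_0$, with a new variable $w_0$. It shows that $\sigma_1$ commutes with all functions from $W(\kappa_1)$.

Finally, extend $\sigma_1$ to the quotient field $E_1$. Elements outside $O$ have inverses in $\mathfrak m$, so they are mapped outside $O'$. Hence $\sigma_1(E_1)$ is closed, it meets $k'$ in $\tau\kappa_1$, and $\sigma_1$ is a partial isomorphism extending $\sigma$. $\square$

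**Proof of Theorem 2.5**

Take a model of $T^*$ that satisfies $\Phi$. By Corollary 3.4, its sign conditions on $\mathbb Q[t]$ imply $\Phi$ in $T^*$. By compactness, finitely many of them do. Thus every such model satisfies some criterion that implies $\Phi$ in $T^*$.

By compactness again, a finite disjunction $S$ of these criteria is equivalent to $\Phi$ in $T^*$. A formal proof of $\Phi\leftrightarrow S$ uses only finitely many axioms V$(\Lambda_i,N_{\Lambda_i})$. If $F$ satisfies the corresponding bounds, then $\Phi\leftrightarrow S$ holds in $M_F$, and (4) shows that $S$ gives the correct answer for $F$.

The axioms can be enumerated from the function $\Lambda\mapsto N_\Lambda$. So a search through all formal proofs finds $S$ and the $\Lambda_i$. $\square$

## 4 Criteria for Arbitrary Analytic Data

Fix a local property. For a class $\mathcal C$ and $P\in\mathbb Q[t]$, put

$$\mathcal C_P=\{F\in\mathcal C\mid P(F)\ne0\}.$$

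**Theorem 4.1** *For every nonempty class $\mathcal C\subset\mathcal A$ there are a polynomial $P\in\mathbb Q[t]$ with $\mathcal C_P\ne\emptyset$ and a criterion that is exact on $\mathcal C_P$.* $\diamond$

Nothing is assumed about $\mathcal C$. It may consist of convex problems, of problems with symmetries, or of problems whose data solve given differential equations. The proof rests on a familiar argument for parametric Gröbner bases.

**Lemma 4.2** *Let $\mathcal C$ be nonempty and let $\Lambda$ be a derived series. There are $P$ and $N$ such that $\mathcal C_P\ne\emptyset$ and all $F\in\mathcal C_P$ satisfy the bound $(\Lambda,N)$.* $\diamond$

**Proof.** Regard the coefficients $p_\alpha$ of $\Lambda$ as polynomials in $c$ over $\mathbb Q[t]$, and fix a monomial order for $c$. We maintain a nonempty class $\mathcal D=\mathcal C_P$, an integer $N$, and a finite set $\mathcal B\subset\mathbb Q[t][c]$. For each $F\in\mathcal D$ we require:

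- the leading coefficients of the members of $\mathcal B$ are nonzero at $F$;
- the members of $\mathcal B$, evaluated at $F$, lie in the ideal of $\mathbb R[c]$ generated by the $p_\alpha(F,\cdot)$ with $|\alpha|\le N$.

Start with $\mathcal D=\mathcal C$, $N=0$ and $\mathcal B=\emptyset$.

After multiplying $p_\alpha$ by a product of leading coefficients, we can divide it by $\mathcal B$. This leaves a remainder none of whose monomials is divisible by a leading monomial of $\mathcal B$. If all remainders vanish on $\mathcal D\times\mathbb R^m$, then every $p_\alpha(F,\cdot)$ lies in the above ideal, and we are done.

Otherwise, take a remainder that does not vanish there, belonging to some $p_\alpha$. Delete its terms whose coefficients vanish identically on $\mathcal D$, and add the result to $\mathcal B$. Restrict $\mathcal D$ to the germs at which the new leading coefficient is nonzero, and replace $N$ by $\max\{N,|\alpha|\}$.

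The requirements persist, and the ideal generated by the leading monomials grows strictly. By Dickson's lemma, the procedure stops. $\square$

**Proof of Theorem 4.1**

Enumerate the derived series and apply Lemma 4.2 to them in turn. This gives nonempty classes

$$\mathcal C\supset\mathcal C_{P_1}\supset\mathcal C_{P_1P_2}\supset\cdots$$

and integers $N_\Lambda$ such that the first $i$ bounds hold on $\mathcal C_{P_1\cdots P_i}$. Theorem 2.5 requires only finitely many of these bounds. So its criterion is exact on one of these classes. $\square$

**Corollary 4.3** (*higher-order test*). *There are a countable ordinal $\theta$, polynomials $P_\iota\in\mathbb Q[t]$ and criteria $S_\iota$ $(\iota<\theta)$ such that the following holds for every $F\in\mathcal A$. Some $P_\iota(F)$ is nonzero, and if $\iota$ is the first such index, then $F$ has the property iff it satisfies $S_\iota$.* $\diamond$

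**Proof.** Suppose that $P_{\iota'}$ has been chosen for all $\iota'<\iota$. If these polynomials have a common zero in $\mathcal A$, apply Theorem 4.1 to the class of all common zeros, and obtain $P_\iota$ and $S_\iota$. The polynomials so chosen are pairwise distinct, and $\mathbb Q[t]$ is countable. Hence the class of common zeros is empty at some countable stage. $\square$

The test can also be arranged as an ordinary sequence whose answers eventually stabilize.

**Corollary 4.4** *There is a computable sequence of criteria $S^1,S^2,\dots$ such that, for every $F\in\mathcal A$, all but finitely many of them give the correct answer for $F$.* $\diamond$

**Proof.** Call a *certificate* a finite set of bounds, together with a criterion $S$ and a formal proof of $\Phi\leftrightarrow S$ from $T$ and the corresponding axioms V. The certificates can be enumerated. Each $F$ satisfies some bound for every $\Lambda$. By the proof of Theorem 2.5, it therefore satisfies all bounds of some certificate.

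Say that $(\Lambda,N)$ *holds up to degree $i$* if, for all real $c$, vanishing of the coefficients of degree at most $N$ implies vanishing of those of degree at most $i$. By Tarski's theorem, this condition is a computable criterion.

Let $S^i$ select, among the first $i$ certificates, the first one whose bounds hold up to degree $i$, and return its answer. If there is none, let it return “no”. For fixed $F$ and large $i$, the selected certificate is the first one whose bounds are true for $F$. $\square$

The following example extends Examples 3.11 and 3.12 of [14] and shows the limits of these statements.

**Example 4.5** Let $\eta\in C^\infty(\mathbb R)$ with $\eta(0)=\eta'(0)=0$, and consider

$$\min\ x_1^2+x_2-\langle a,x\rangle\quad\text{s.t.}\quad -x_2\le b_1,\quad \eta(x_1)-x_2\le b_2.$$

MFCQ holds at the origin. We claim that $X$ is strongly Lipschitz stable iff $\eta$ vanishes near $0$.

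If $\eta$ vanishes near $0$, the local solution is $(a_1/2,\ \max\{-b_1,-b_2\})$, which is Lipschitz.

Otherwise there are arbitrarily small $s$ with $\eta'(s)\ne0$. Put $a=(2s+\eta'(s)/2,\ 0)$. For $s'$ near $s$, the point $x=(s',0)$ is stationary for $b=(0,\eta(s'))$, with the positive multipliers

$$y_2=(a_1-2s')/\eta'(s'),\qquad y_1=1-y_2.$$

So (2) would require $L\ge1/|\eta'(s)|$, which is unbounded as $s\to0$.

Now compare $\eta=0$ with $\eta=x_1^j$ for large $j$. No single criterion is exact on $\mathcal A$, and the test of Corollary 4.3 cannot decide $\eta=0$ at a finite index.

Next compare $\eta=0$ with $\eta=\exp(-1/x_1^2)$. All Taylor coefficients agree, so Theorem 4.1 and its corollaries are false for $C^\infty$ data. $\diamond$

**Resume.** For analytic data, every local property is decided by a family of polynomial equations in the Taylor coefficients, followed by finitely many inequalities. Infinitely many equations may be needed, as for the identity $\eta\equiv0$ above.

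## 5 Specializations

### 5.1 Definable Classes

An expansion of the real field is *o-minimal* if each of its definable subsets of $\mathbb R$ is a finite union of points and intervals. In such a structure, the fibers of a definable family have a uniformly bounded number of connected components [8]. We identify $\mathbb C$ with $\mathbb R^2$.

**Definition 5.1** A class $\mathcal C$ is *definable* in an o-minimal structure if there is a formula $\Theta(v,u,y)$ of that structure, with $v$ a real tuple, $u\in\mathbb C^\nu$ and $y\in\mathbb C^p$, such that the following holds. For each $F\in\mathcal C$ there is $v$ for which $\Theta(v,\cdot,\cdot)$ describes, for $u$ near $0$, the graph of the holomorphic extension of $F$. $\diamond$

The neighborhood may depend on $F$.

**Theorem 5.2** *If $\mathcal C$ is definable in an o-minimal structure, then every local property has a criterion that is exact on all of $\mathcal C$.* $\diamond$

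**Proof.** By Theorem 2.5, it suffices to find for each $\Lambda$ a bound $(\Lambda,N_\Lambda)$ valid on $\mathcal C$.

*Step 1.* We construct a formula $\Theta_\Lambda(v,c,u,y)$ that describes the holomorphic function $\Lambda_{F,c}$ near $u=0$, for all $F,v$ as above and all real $c$. Derivatives and Taylor coefficients are definable by limits, so (R1)–(R3) cause no difficulty.

Rule (R4) is handled by a known argument, cf. [7, 20]. Write $\Gamma$ for $\Gamma^{[e]}$. Call $(\delta,\rho)$ *admissible* if

- the formulas for $\Lambda$ and $\Gamma$ define complex differentiable functions on the polydisc $\|u\|<2\delta$, $|w|<2\rho$, and
- $\Gamma$ has no zero with $u=0$, $0<|w|\le\rho$, and none with $\|u\|\le\delta$, $|w|=\rho$.

This is a first-order condition, and admissible pairs exist.

For $\|u\|<\delta$, the function $\Gamma(u,\cdot)$ has exactly $e$ zeros in $|w|<\rho$, counted with multiplicity, by the argument principle. So there is a unique polynomial $R$ of degree less than $e$ for which $(\Lambda(u,\cdot)-R)/\Gamma(u,\cdot)$ extends continuously to this disc.

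Two admissible pairs give nested discs with the same $e$ zeros. Hence they give the same $R$, and the same quotient on the smaller disc. Near the origin, these are the remainder and the quotient in (3). Existential quantification over admissible pairs therefore yields the required formulas.

*Step 2.* Let $N_\Lambda$ bound the number of connected components of the sets

$$\{\zeta\in\mathbb C\mid |\zeta|<\rho,\ \Theta_\Lambda(v,c,\zeta u,y)\} \tag{9}$$

for all $v,c,u,y,\rho$.

Suppose that $\Lambda_{F,c}$ has finite order $\mu\ge1$. Choose $u$ at which its homogeneous part of degree $\mu$ is nonzero. Then $\zeta\mapsto\Lambda_{F,c}(\zeta u)$ has a zero of order $\mu$. For small $\rho$, and then for small $y\ne0$, the set (9) consists of exactly $\mu$ points. Thus $\mu\le N_\Lambda$. $\square$

### 5.2 One Problem at All Points

The real field with all analytic functions restricted to compact cubes is o-minimal [6]. A first-order property of a fixed analytic problem therefore holds on a subanalytic set, locally. For local properties we obtain more.

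**Corollary 5.3** *Let $F$ be analytic on an open set $\Omega\subset\mathbb R^\nu$, and let $\Omega_0\subset\Omega$ be compact. For every local property there is one criterion that is exact for all germs $F(\xi+\cdot)$ with $\xi\in\Omega_0$. In particular, the set of points $\xi\in\Omega$ at which the property holds is semianalytic.* $\diamond$

**Proof.** Cover $\Omega_0$ by finitely many open polydiscs such that $F$ extends holomorphically to a neighborhood of their closures. Then the class $\{F(\xi+\cdot)\mid\xi\in\Omega_0\}$ is definable in the structure just mentioned, and Theorem 5.2 applies. The criterion consists of finitely many polynomial inequalities in the analytic functions $D^\alpha F_j(\xi)$. $\square$

### 5.3 Elementary Data

Let $\mathcal E_s$ be the class of all $F\in\mathcal A$ whose components occur in a list $G_1,\dots,G_s$ of germs, each of which is

- a coordinate or an arbitrary real constant,
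- the sum or product of two earlier members, or
- one of $1/G$, $\exp G$, $\log G$, $\sin G$, $\cos G$, $\arctan G$ for an earlier member $G$.

We require $G(0)\ne0$ for $1/G$ and $G(0)>0$ for $\log G$.

We use the following theorem of Berarducci and Servi [3]. An expansion of the real field by a finite Pfaffian chain of everywhere defined functions is *effectively* o-minimal: from a formula one can compute a bound for the number of connected components of the set it defines, uniformly in its parameters. This applies to the chain $\exp x$, $(1+x^2)^{-1}$, $\arctan x$.

**Theorem 5.4** *From $s$ and the formula of a local property, one can compute a criterion that is exact on $\mathcal E_s$. Consequently, the property is decidable for $F\in\mathcal E_s$ whose Taylor coefficients are algebraic numbers that can be computed exactly.* $\diamond$

**Proof.** In the real field with $\exp$ and $\arctan$, the sine and cosine on $(-\pi/2,\pi/2)$ are definable. Hence so are the complex exponential on $|\operatorname{Im}w|<\pi/2$ and its inverse on $\operatorname{Re}w>0$. These give the complex sine and cosine near $0$, and the complex arctangent near the real axis.

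Write $\sin G$ and $\cos G$ as linear combinations of $\sin(G-G(0))$ and $\cos(G-G(0))$, and regard the two coefficients as additional real parameters. Apart from constants, there are only finitely many lists of length $s$. So we can write down a formula $\Theta$ showing that $\mathcal E_s$ is definable.

The construction of $\Theta_\Lambda$ in the proof of Theorem 5.2 is effective. By [3], the bound $N_\Lambda$ for the sets (9) is computable. Theorem 2.5 now produces the criterion. For algebraic Taylor coefficients, its finitely many signs can be determined exactly. $\square$

**Comments.**

1. Suppose that the constants are rational, that $\exp$, $\sin$, $\cos$, $\arctan$ are applied to germs vanishing at $0$, and that $\log$ is applied to germs with value $1$. Then all Taylor coefficients are rational, and the decision procedure applies.
2. For other constants, the theorem reduces the question to the signs of finitely many explicit real numbers. It does not determine these signs.
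3. For strong Lipschitz stability, the order of the criterion must grow at least exponentially with $s$. In Example 4.5, the function $\eta=x_1^{2^j}$ needs only $j$ squarings, and it cannot be distinguished from $\eta=0$ below order $2^j$. $\diamond$

### 5.4 The Exact Lipschitz Modulus

Let $\operatorname{lip}X$ be the infimum of all $L$ for which (2) holds with suitable $\varepsilon,\delta$. Put $\operatorname{lip}X=\infty$ if $X$ is not strongly Lipschitz stable.

**Corollary 5.5** *On a definable class, $\operatorname{lip}X$ is a semialgebraic function of finitely many Taylor coefficients of the data. For $F\in\mathcal E_s$ with exactly computable algebraic Taylor coefficients, $\operatorname{lip}X$ is infinite or an algebraic number, and it can be computed.* $\diamond$

**Proof.** Append a constant component $\lambda\ge0$ to $F$. The enlarged class is again definable, and data from $\mathcal E_s$ become data from $\mathcal E_{s+1}$. The inequality $\operatorname{lip}X\le\lambda$ is a local property, because it says that (2) can be satisfied for every $L>\lambda$.

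By Theorems 5.2 and 5.4, this inequality is described by a criterion in $\lambda$ and the Taylor coefficients of $F$, computable in the case of $\mathcal E_s$. Taking the infimum over $\lambda$ and applying Tarski's theorem gives both assertions. $\square$
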